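# Optimal precision for GANs: an elementary proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz generator that covers several separated modes must send part of its Gaussian latent space between them. Issenhuth, Tanielian, Mary and Picard (2022) used the Gaussian multi-bubble theorem to show that a generator built on a simplicial cluster has optimal precision, up to an error $\delta$, when its Lipschitz constant $L$ is large. We prove their theorem in about a page, with no isoperimetric inequality, after correcting two claims that fail as printed. We then prove the stronger statement that does call for isoperimetry. For $m$ equidistant modes at distance $D$, the least possible loss of precision is asymptotic to $\kappa_m D/L$, where $\kappa_m\approx\sqrt{\log m}$ is explicit, and a simplicial cluster achieves it. This second proof is also self-contained. Its main step is an integration by parts on an interval, and it uses no geometric measure theory.

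## 1 Introduction

GANs (Goodfellow et al., 2014) generate data by pushing a Gaussian vector through a continuous map. When the target has several separated modes, some samples necessarily fall between them. Precision (Sajjadi et al., 2018) is the proportion that do not.

Issenhuth et al. (2022) ask how the latent space should be divided to make precision as large as possible. Their answer is the *simplicial cluster*, the Voronoi partition of the vertices of a regular simplex. Their main result is their Theorem 2, which we call the *optimality theorem*. It bounds the precision of a generator built on this partition, and states that for large $L$ no balanced generator beats it by more than $\delta$. The proof invokes the multi-bubble theorem of Milman and Neeman (2022).

Our contributions are as follows.

- We prove the optimality theorem directly (Theorem 1). A generator that routes all transitions through one point has an exactly computable precision, and the theorem follows with an explicit threshold for $L$.
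- An additive error $\delta$ cannot distinguish between partitions, since the loss of precision tends to zero. We therefore also prove optimality with a *relative* error (Theorem 2). This includes a short proof of the equal-measure multi-bubble inequality in the form that the original argument uses.
- We give examples showing why the original generator must be replaced, and why its balance claim must be qualified (Section 4).

## 2 Related Work

### 2.1 Notation

**Data.** The target distribution has $m\ge2$ modes. As in the optimality theorem and its proof, the modes are distinct points $M_1,\dots,M_m$ of a Euclidean space. Let $D$ and $D_{\min}$ be the largest and smallest distances between them.

**Generative model.** The latent space $\mathbb R^d$ carries the standard Gaussian measure $\gamma$. We write $Z$ for a standard Gaussian vector and $\mathbb Ef$ for $\int f\,d\gamma$. The set of $L$-Lipschitz generators is $\mathcal G_L$. The precision of $G$ is
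$$\alpha_G=\gamma\big(G^{-1}\{M_1,\dots,M_m\}\big),$$
and its recall $\beta_G$ equals $1$ when every mode is in its image. Set
$$\varepsilon_{\min}=D_{\min}/L,\qquad \varepsilon_{\max}=D\sqrt m/L .$$

**Simplicial cluster.** Let $n=m-1$. Let $T\subset\mathbb R^n$ be a centred regular simplex with unit edges and vertices $u_1,\dots,u_m$, so that $\langle u_i,u_j\rangle=\frac12(\delta_{ij}-\frac1m)$. Put
$$g(z)=\max_i\langle z,u_i\rangle,\qquad \kappa_m=\mathbb Eg(Z).$$
Since $|u_i|^2\le\frac12$, the usual bound on Gaussian maxima gives $\kappa_m\le\sqrt{\log m}$. When $m\le d+1$, we regard $\mathbb R^n$ as a subspace of $\mathbb R^d$. The simplicial cluster $\mathcal A^*$ then has cells $A_i^*=\{z:\langle z,u_i\rangle=g(z)\}$, with ties going to the smallest index.

### 2.2 GANs and disconnected distributions

Khayatkhoei et al. (2018) studied the failure of GANs on disconnected data. Tanielian et al. (2020) and Salmona et al. (2022) quantified it with the Gaussian isoperimetric inequality for one set. Issenhuth et al. (2022) brought in partitions. Their published version (2023, Theorem 3.7) states optimality as the existence of a good generator, changes the definition of balance, and still relies on Milman and Neeman. We treat both definitions of balance.

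### 2.3 Gaussian partitions

Schechtman (2012) showed that, in high enough dimension, the least perimeter of an equal-measure partition has order $\sqrt{\log m}$. Milman and Neeman (2022) identified the minimizers, using regularity theory and second variations of minimizing clusters.

Recent proofs go through a sharp inequality for the first moments of the cells. On the sphere, Xu (2026) and Lu et al. (2026a) derive it from concavity in a Gram matrix. Xu proves concavity by applying Brunn–Minkowski to faces and filling cycles in the nerve of the partition. Lu et al. smooth the maximum by log-sum-exp and use a matrix-weighted Reilly formula.

The work closest to our Theorem 2 is Lu et al. (2026b). They recover the Gaussian theorem by extending the heat-flow method of Bakry and Ledoux (1996), with a gradient bound obtained from a Bochner computation and a maximum principle. They also cover weighted manifolds and equality cases, which we do not.

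Our proof of Theorem 2 has the same outline as these works: concavity, first moments, heat flow. Two steps differ.

- Concavity comes from averaging log-sum-exp along segments. This averaging step is a one-dimensional instance of the matrix-valued Prékopa theorem of Raufi (2013), for which Cordero-Erausquin (2018) gave a real-variable proof. We prove the instance we need.
- The small-time limit is handled by comparing an infimum with itself, so that sets of finite perimeter never appear.

## 3 Optimal precision in GANs

### 3.1 Precision and the associated partition

**Definition 1.** The $i$-th *cell* of $G$ is the set of $z$ for which $M_i$ is the nearest mode to $G(z)$, with ties going to the smallest index. We say that $G$ is:

- *associated* with a partition if its cells agree with that partition up to null sets;
- *well-balanced* if every cell has measure $1/m$ (the 2022 definition);
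- *mode-balanced* if the sets $G^{-1}(M_i)$ have equal measure (the 2023 definition).

**Definition 2.** For a Borel partition $\mathcal A=(A_1,\dots,A_m)$ and $\varepsilon>0$, set
$$\theta_i(z)=\min\{1,\operatorname{dist}(z,A_i^c)/\varepsilon\},\qquad \partial^\varepsilon\mathcal A=\bigcup_i\{z\in A_i:\theta_i(z)<1\}.$$

Choose a point $c$ that is not a mode, let $R=\max_i|M_i-c|$, and define
$$G_\varepsilon(z)=c+\theta_i(z)(M_i-c)\qquad\text{for }z\in A_i. \tag{1}$$

**Lemma 1.** *The map $G_\varepsilon$ is $R/\varepsilon$-Lipschitz, and $G_\varepsilon^{-1}(M_i)=A_i\setminus\partial^\varepsilon\mathcal A$ up to a null set. In particular, $\alpha_{G_\varepsilon}=1-\gamma(\partial^\varepsilon\mathcal A)$. If $c$ is equidistant from the modes, the interior of $A_i$ lies in the $i$-th cell of $G_\varepsilon$.*

**Lemma 2.** *Let $m\le d+1$. For all $a\in\mathbb R^d$,*
$$\mathbb P(Z+a\in\partial^\varepsilon\mathcal A^*)\le2\kappa_m\varepsilon .$$
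*The ratio of the two sides tends to $1$ as $(\varepsilon,a)\to0$.*

### 3.2 Optimality in GANs

**Theorem 1 (Optimality theorem).** *Let $m\le d+1$.*

*(i) For every $L>0$ there is a mode-balanced $G^*\in\mathcal G_L$ with $\beta_{G^*}=1$ and*
$$1-\gamma(\partial^{\varepsilon_{\min}}\mathcal A^*)\ \ge\ \alpha_{G^*}\ \ge\ 1-\gamma(\partial^{\varepsilon_{\max}}\mathcal A^*). \tag{2}$$
*For any $\delta>0$, if $L$ is large enough, every generator $G$ satisfies*
$$\alpha_G\le\alpha_{G^*}+\delta. \tag{3}$$
*It suffices that $L\ge2D\sqrt{\log m}/\delta$.*

*(ii) If the modes lie on a sphere of radius at most $D\sqrt m$, then for every $L$ one can also take $G^*$ associated with $\mathcal A^*$, and hence well-balanced. In this case $L\ge2D\sqrt{m\log m}/\delta$ suffices for (3).*

*(iii) For arbitrary modes and all large $L$, one can take $G^*$ well-balanced, instead of mode-balanced, with recall $1$ and with (2) and (3).*

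Inequalities (2) and (3) are the conclusions of the original theorem, and we place no condition on the competitor $G$. Section 4 shows that well-balancedness for all modes and all $L>D$, as originally claimed, is impossible. Lemma 1 holds in every dimension, so (2) also holds for any partition substituted for $\mathcal A^*$ when $m>d+1$.

The proof is in Appendices A.1–A.3. Inequality (3) holds simply because $\alpha_G\le1$ and $\alpha_{G^*}\to1$.

**Sharp precision.** To see that the simplicial cluster is really the best partition, one must compare losses at their own scale $1/L$.

**Theorem 2 (Relative optimality).**

*(i) For every $\delta>0$ there is $\varepsilon_0=\varepsilon_0(m,\delta)>0$ with the following property. If $\varepsilon_{\min}\le\varepsilon_0$, then in any latent dimension, every well-balanced or mode-balanced $G\in\mathcal G_L$ satisfies*
$$1-\alpha_G\ge(1-\delta)\,\kappa_m\varepsilon_{\min}.$$

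*(ii) If $m\le d+1$ and the modes are equidistant, then for every $L$ there is $G^\dagger\in\mathcal G_L$, associated with $\mathcal A^*$, balanced in both senses and of recall $1$, such that*
$$1-\alpha_{G^\dagger}\le\kappa_m\varepsilon_{\min}.$$

Part (i) rests on a functional form of the multi-bubble inequality. Call Lipschitz functions $f_1,\dots,f_m:\mathbb R^d\to[0,1]$ *$\eta$-admissible* if $f_if_j=0$ for $i\ne j$ and $\mathbb Ef_i\ge\frac1m-\eta$ for all $i$. Let $\Pi(\eta)$ be the infimum of $\sum_i\mathbb E|\nabla f_i|$ over all such families in all dimensions.

**Proposition 1.** $\lim_{\eta\downarrow0}\Pi(\eta)=2\kappa_m$.

Taking $f_i=\theta_i$ gives $\gamma(\partial^\varepsilon\mathcal A)\ge(2\kappa_m-o(1))\varepsilon$, uniformly over equal-measure partitions. With Lemma 2, this is the comparison that Issenhuth et al. import from Milman and Neeman. The proofs are in Appendices A.4–A.7.

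## 4 Examples: understanding the corrections

**The original generator is not $L$-Lipschitz.** Issenhuth et al. (2022, equation (7) and Appendix C.4) average the modes with weights proportional to the distance from $z$ to the complement of the $\varepsilon$-neighbourhood of $A_i^*$.

Take $M_i=Du_i$ and $z=su_1$ with $0\le s\le2\varepsilon$. These distances are $\varepsilon+s/2$ for $i=1$ and $\varepsilon-s/2$ otherwise, so the output is
$$\frac{2Ds}{2m\varepsilon-(m-2)s}\,u_1 .$$
The coefficient has left derivative $mD/(4\varepsilon)$ at $s=2\varepsilon$. For $\varepsilon=\varepsilon_{\max}$ this equals $L\sqrt m/4$, which exceeds $L$ when $m>16$. This is why we use (1). Their generator does send $A_i^*\setminus\partial^\varepsilon\mathcal A^*$ to $M_i$, so our proofs of (3) and of the lower bound in (2) apply to it as well.

**Well-balanced generators need not exist for all $L>D$.** Place $m=2k+1$ modes on the first coordinate axis, at $0,\pm y_1,\dots,\pm y_k$, where $\frac12=y_1<\dots<y_k\le1$. Suppose $G\in\mathcal G_L$ is well-balanced, and let $\psi$ be its first coordinate clipped to $[-\frac14,\frac14]$.

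Each of the values $\pm\frac14$ has probability at least $k/m\ge\frac13$, and $\gamma(|\psi|<\frac14)\le1/m$. The Gaussian Poincaré inequality gives
$$\tfrac1{36}\le\operatorname{Var}\psi\le\mathbb E|\nabla\psi|^2\le L^2/m .$$
This is impossible for $L=3>D$ and $m>324$.

Association with $\mathcal A^*$ also needs a hypothesis. By continuity it forces $G(0)$ to be equidistant from the modes, which must therefore lie on a sphere.

## 5 Conclusion

The optimality theorem follows from an explicit generator and needs no isoperimetry. Its relative version does need the multi-bubble inequality, and that inequality has a short analytic proof.

**Limitations.** We do not classify optimal generators or reprove the uniqueness part of Milman and Neeman's theorem. We show that the constant in Theorem 2 is attained only for equidistant modes with $m\le d+1$. For extended modes, choosing a point $M_i$ in each preserves (3) and the lower bound in (2), but recall $1$ then means only that every mode is reached.

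## A Technical results

We use freely that the gradient of a Lipschitz function vanishes almost everywhere on each level set.

### A.1 Proof of Lemma 1

On each $A_i$, the Lipschitz bound is immediate from (1). Let $z\in A_i$ and $z'\in A_j$ with $i\ne j$. The open balls around $z$ and $z'$ of radii $\varepsilon\theta_i(z)$ and $\varepsilon\theta_j(z')$ lie in $A_i$ and $A_j$, so the radii sum to at most $|z-z'|$. Hence
$$|G_\varepsilon(z)-G_\varepsilon(z')|\le R\big(\theta_i(z)+\theta_j(z')\big)\le R|z-z'|/\varepsilon .$$

On $A_i\setminus\partial^\varepsilon\mathcal A$ we have $G_\varepsilon=M_i$. Elsewhere on $A_i$, the output is a mode for only finitely many values of $\theta_i$, all in $(0,1)$. These level sets are null, because $|\nabla\theta_i|=1/\varepsilon$ almost everywhere on $\{0<\theta_i<1\}$.

Finally, if $c$ is equidistant from the modes and $z\in A_i$, then
$$|G_\varepsilon(z)-M_j|^2-|G_\varepsilon(z)-M_i|^2=\theta_i(z)\,|M_i-M_j|^2 .$$
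This is positive for $j\neq i$ when $z$ is interior to $A_i$. ∎

### A.2 Proof of Lemma 2

On $A_i^*$, the distance to the complement is $\min_{j\ne i}\langle z,u_i-u_j\rangle$. Since $\langle u_i,u_i-u_j\rangle=\frac12$, the Lipschitz field $W=\sum_i\theta_iu_i$ has divergence $\frac1{2\varepsilon}\mathbf 1_{\partial^\varepsilon\mathcal A^*}$ almost everywhere. Gaussian integration by parts gives
$$\mathbb P(Z+a\in\partial^\varepsilon\mathcal A^*)=2\varepsilon\,\mathbb E\langle W(Z+a),Z\rangle .$$
As $W$ takes values in $T$, the integrand is at most $g(Z)$. It converges almost surely to $g(Z)$ as $(\varepsilon,a)\to0$, and dominated convergence applies. ∎

### A.3 Proof of Theorem 1

**(i)** Take $c$ in the convex hull of the modes, so that $R\le D$. Let $G^*$ be (1) with $\mathcal A=\mathcal A^*$ and $\varepsilon=D/L$. By Lemma 1, $G^*\in\mathcal G_L$. The sets $A_i^*\setminus\partial^\varepsilon\mathcal A^*$ are nonempty and congruent under orthogonal maps, so $G^*$ has recall $1$ and is mode-balanced.

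We have $\alpha_{G^*}=1-\gamma(\partial^\varepsilon\mathcal A^*)$ and $\varepsilon_{\min}\le\varepsilon\le\varepsilon_{\max}$, which gives (2). Lemma 2 gives
$$\alpha_G\le1\le\alpha_{G^*}+2\varepsilon\sqrt{\log m},$$
which is (3).

**(ii)** Repeat the argument with $c$ the centre of the sphere and $\varepsilon=\varepsilon_{\max}$. Association follows from the last assertion of Lemma 1.

**(iii)** Take $c$ as in (i) and $\varepsilon=6D/(5L)$. We rebalance by a translation. For $a\in\mathbb R^n$, let $\nu_i(a)$ be the measure of the $i$-th cell of $G_\varepsilon(\cdot+a)$, and put $V_\varepsilon(a)=\sum_i\nu_i(a)u_i$. This field is continuous, and it vanishes exactly when $G_\varepsilon(\cdot+a)$ is well-balanced.

By Lemma 2, $V_\varepsilon$ converges uniformly, as $\varepsilon\to0$, to the gradient $V_0$ of $a\mapsto\mathbb Eg(Z+a)$. This function is strictly convex on $\mathbb R^n$, because $g$ is convex and is not affine on any line of $\mathbb R^n$. Since $V_0(0)=0$ by symmetry, $\langle V_0(a),a\rangle>0$ for $a\ne0$.

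On any fixed sphere around $0$, the same inequality holds for $V_\varepsilon$ when $\varepsilon$ is small. Brouwer's theorem therefore gives zeros $a_\varepsilon\to0$ of $V_\varepsilon$.

Set $G^*=G_\varepsilon(\cdot+a_\varepsilon)$. It is in $\mathcal G_L$ and has recall $1$, and Lemmas 1 and 2 give $1-\alpha_{G^*}\sim2\kappa_m\varepsilon$. This proves (3). Since $1<\frac65<\sqrt m$, Lemma 2 also gives (2) for large $L$. ∎

This completes the proof of the optimality theorem. The rest of the appendix concerns Theorem 2.

### A.4 Concavity in the covariance

We work in $\mathbb R^n$. For a symmetric matrix $H$, write $\Delta_H=\sum_{j,k}H_{jk}\partial_j\partial_k$. For positive definite $C$, put $g_C(a)=\mathbb Eg(a+C^{1/2}Z)$. This is smooth in $(a,C)$ and satisfies the heat equation
$$\tfrac{d}{ds}g_{C+sH}=\tfrac12\Delta_Hg_{C+sH}.$$
Its Hessian is positive definite. Indeed, for $p\ne0$, the distribution $\partial_p^2g$ is a nonzero positive measure, and we convolve it with a positive kernel.

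**Lemma 3.** *For $\phi=g_C$ and every symmetric $H$, at every point,*
$$\Delta_H^2\phi\le\big\langle(\nabla^2\phi)^{-1}\nabla\Delta_H\phi,\ \nabla\Delta_H\phi\big\rangle. \tag{4}$$

*Proof.* Call a smooth function *good* if its Hessian is positive definite and (4) holds everywhere for all symmetric $H$.

*Step 1: $\phi_\lambda(a)=\lambda^{-1}\log\sum_ie^{\lambda\langle a,u_i\rangle}$ is good.* By scaling, take $\lambda=1$. The derivatives of $\phi_1$ at $a$ are the cumulants of a random vertex $U$ with $\mathbb P(U=u_i)\propto e^{\langle a,u_i\rangle}$. Put $\xi=U-\mathbb EU$, $K=\mathbb E\xi\xi^\top$ and $\zeta=\langle H\xi,\xi\rangle$. Then
$$\nabla^2\phi_1=K,\qquad\nabla\Delta_H\phi_1=\mathbb E[\zeta\xi],\qquad\Delta_H^2\phi_1=\operatorname{Var}\zeta-2\operatorname{tr}(HKHK)\le\operatorname{Var}\zeta .$$
Every function on the vertices of a simplex is affine, so $\zeta-\mathbb E\zeta=\langle p,\xi\rangle$ for some $p$. The right side of (4) is then $\langle Kp,p\rangle=\operatorname{Var}\zeta$.

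*Step 2: if $\phi$ is good and $e\in\mathbb R^n$, then $\bar\phi(a)=\int_{-1}^1\phi(a+se)\,ds$ is good.* Fix $a$ and $H$. Let $K(s)$, $b(s)$ and $\ell(s)$ be the values of $\nabla^2\phi$, $\nabla\Delta_H\phi$ and $\Delta_H^2\phi$ at $a+se$. With unmarked integrals taken over $[-1,1]$, define
$$p=\Big(\int K\Big)^{-1}\int b,\qquad w(s)=K(s)^{-1}\int_{-1}^s(Kp-b).$$
Then $w(\pm1)=0$ and $b+K'w=K(p-w')$.

For each fixed $s$, apply (4) at $a+se$ with the matrix $H+\frac12\big(e\,w(s)^\top+w(s)e^\top\big)$. Its operator is $\Delta_H+\partial_e\partial_{w(s)}$, so
$$\ell+2\langle b',w\rangle+\langle K''w,w\rangle\le\langle K(p-w'),p-w'\rangle .$$
Integration by parts gives
$$\int\big(2\langle b',w\rangle+\langle K''w,w\rangle\big)=-2\int\langle b+K'w,w'\rangle=-2\int\langle K(p-w'),w'\rangle .$$
Therefore
$$\int\ell\le\int\langle K(p-w'),p+w'\rangle=\int\langle Kp,p\rangle-\int\langle Kw',w'\rangle\le\int\langle Kp,p\rangle ,$$
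which is (4) for $\bar\phi$.

*Step 3: limits.* Positive multiples of good functions are good. By Step 2, $\mathbb E\phi_\lambda(\cdot+S)$ is therefore good whenever $S$ is a finite sum of independent vectors, each uniform on a centred segment.

By the central limit theorem, such sums can be chosen to converge in law to $C^{1/2}Z$. The derivatives of $\phi_\lambda$ of orders two to four are bounded and continuous, so $\mathbb E\phi_\lambda(\cdot+C^{1/2}Z)$ is good.

Finally, $0\le\phi_\lambda-g\le\lambda^{-1}\log m$. Differentiating the Gaussian kernel shows that all derivatives converge to those of $g_C$ as $\lambda\to\infty$. ∎

For $v$ in the interior of $T$, define
$$h(v,C)=\min_a\{g_C(a)-\langle a,v\rangle\},\qquad h(v)=h(v,\mathrm{Id}).$$
Since $g_C\ge g$ and $v$ is interior, the function being minimized is nonnegative and coercive. Its minimizer is unique, and is smooth in $(v,C)$ by the implicit function theorem.

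Let $K_v$ be the Hessian of $g_{\mathrm{Id}}$ at the minimizer for $C=\mathrm{Id}$. Legendre duality gives $\nabla^2h(v)=-K_v^{-1}$. Also $0\le h(v)\le\kappa_m$, and $h(0)=\kappa_m$ by symmetry.

Along a line $C+sH$, write $\phi=g_{C+sH}$. The minimizer moves with velocity $-\frac12(\nabla^2\phi)^{-1}\nabla\Delta_H\phi$. Evaluating at the minimizer and using Lemma 3,
$$\frac{dh}{ds}=\tfrac12\Delta_H\phi,\qquad\frac{d^2h}{ds^2}=\tfrac14\Big(\Delta_H^2\phi-\big\langle(\nabla^2\phi)^{-1}\nabla\Delta_H\phi,\nabla\Delta_H\phi\big\rangle\Big)\le0 .$$
Thus $h(v,\cdot)$ is concave. Differentiating $h(v,s\,\mathrm{Id})=\sqrt s\,h(v)$ at $s=1$ gives $\operatorname{tr}K_v=h(v)$. (This identity and the formula for $\nabla^2h$ are those of Milman and Neeman's model profile.) The tangent inequality at $\mathrm{Id}$ now reads
$$h(v,C)\le\tfrac12h(v)+\tfrac12\operatorname{tr}(K_vC). \tag{5}$$

### A.5 First moments and heat flow

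Let $\tau=\tau(t)=\sqrt{1-e^{-2t}}$ and $P_tF(x)=\mathbb EF(e^{-t}x+\tau Z)$. This is the Ornstein–Uhlenbeck semigroup, and it preserves means. We use three standard facts (Bakry et al., 2014):
$$\nabla P_tF(x)=\frac{e^{-t}}{\tau}\,\mathbb E\big[F(e^{-t}x+\tau Z)Z^\top\big],\qquad|\nabla P_tf|\le e^{-t}P_t|\nabla f|,$$
$$\frac d{dt}\mathbb E\psi(P_tF)=-\mathbb E\operatorname{tr}\big((\nabla P_tF)^\top\,\nabla^2\psi(P_tF)\,\nabla P_tF\big).$$
Here $F$ is bounded and measurable, $f$ is scalar and Lipschitz, and $\psi$ is smooth near a compact convex set containing the values of $F$.

**Lemma 4.** *Let $F:\mathbb R^d\to T$ be measurable, with $v=\mathbb EF$ interior to $T$, and put $Y=\mathbb E[F(Z)Z^\top]$. Then*
$$\operatorname{tr}(Y^\top K_v^{-1}Y)\le h(v), \tag{6}$$
$$\tau\,h(v)\le\mathbb Eh(P_tF)\qquad\text{for all }t>0. \tag{7}$$

*Proof.* Let $Q=K_v^{-1}Y$ and $X=QZ+\sqrt s\,Z'$, where $s>0$ and $Z'$ is an independent standard Gaussian vector in $\mathbb R^n$. Then $X$ has covariance $C=QQ^\top+s\,\mathrm{Id}$. Since $F$ takes values in $T$, for every $a$ we have
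$$\operatorname{tr}(Q^\top Y)=\mathbb E\langle F(Z),X+a\rangle-\langle a,v\rangle\le g_C(a)-\langle a,v\rangle .$$
Minimize over $a$, apply (5), and let $s\to0$. As $\operatorname{tr}(K_vQQ^\top)=\operatorname{tr}(Q^\top Y)$, we obtain (6).

For (7), first suppose that $F$ takes values in a compact subset of the interior of $T$. Apply (6) to $z\mapsto F(e^{-t}x+\tau z)$ for each $x$. Since $\nabla^2h=-K^{-1}$,
$$\frac d{dt}\mathbb Eh(P_tF)\le\frac{e^{-2t}}{\tau^2}\,\mathbb Eh(P_tF)=\frac{\tau'}{\tau}\,\mathbb Eh(P_tF).$$
So $\mathbb Eh(P_tF)/\tau$ is nonincreasing, and it tends to $h(v)$ as $t\to\infty$.

In general, apply this to $\lambda F$ and let $\lambda\uparrow1$. Dominated convergence applies because $P_tF$ is interior to $T$ and $h$ is bounded. ∎

We also need the case of one set. Let $N$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Put
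$$I(x)=\inf_{a\in\mathbb R}\{\mathbb E(N+a)_+-ax\}=\varphi(\Phi^{-1}(x)),\qquad 0\le x\le1.$$
This function is continuous, concave, symmetric about $\frac12$, and zero at $0$ and $1$. Hence it is subadditive, and $\min(x,1-x)\le2I(x)$ because $I(\frac12)>\frac14$.

For $m=2$ we have $h(x-\frac12)=I(x)=K_{x-1/2}$. Thus $I''=-1/I$, and (6) says that $|\mathbb E[f(Z)Z]|\le I(\mathbb Ef)$ for $f$ with values in $[0,1]$. For Lipschitz $f$, this yields two estimates of Bakry and Ledoux (1996):
$$\tau|\nabla P_tf|\le e^{-t}I(P_tf),\qquad\mathbb EI(P_tf)\le\mathbb EI(f)+\tau\,\mathbb E|\nabla f|. \tag{8}$$
The first follows from the formula for $\nabla P_t$. For the second, assume by approximation that $f$ stays away from $0$ and $1$, and integrate
$$\frac d{dt}\mathbb EI(P_tf)=\mathbb E\frac{|\nabla P_tf|^2}{I(P_tf)}\le\frac{e^{-t}}\tau\,\mathbb E|\nabla P_tf|\le\tau'\,\mathbb E|\nabla f| .$$

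Finally, if $v=\sum_iv_iu_i$ with $v_i>0$ and $\sum_iv_i=1$, then for every index $k$,
$$h(v)\le\sum_{i\ne k}I(v_i). \tag{9}$$
To see this, put $y_i=\langle u_i-u_k,Z+a\rangle$. Then
$$g_{\mathrm{Id}}(a)-\langle a,v\rangle=\mathbb E\Big[\max_iy_i-\sum_iv_iy_i\Big]\le\sum_{i\ne k}\mathbb E\big[(y_i)_+-v_iy_i\big].$$
The variables $y_i$, $i\ne k$, are Gaussian with unit variance. Their means can be chosen freely through $a$, since the vectors $u_i-u_k$ form a basis. Minimizing over the means gives (9).

### A.6 Proof of Proposition 1

As $\eta$ decreases to $0$, $\Pi(\eta)$ increases to a limit $\Pi_0$. The functions $\theta_i$ of $\mathcal A^*$ are $\eta$-admissible for small $\varepsilon$, so Lemma 2 gives $\Pi_0\le2\kappa_m$.

For the reverse bound, fix $t>0$. For each $\eta$, choose an $\eta$-admissible family with $\sum_i\mathbb E|\nabla f_i|\le\Pi_0+\eta$. Below, $o(1)$ refers to $\eta\to0$. Put
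$$r=1-\sum_if_i,\qquad q_i=P_tf_i .$$
Then $r\ge0$, $\mathbb Er\le m\eta$ and $\sum_iq_i\le1$. We bound $\sum_i\mathbb EI(q_i)$ from above. We then bound from below its two parts, where $q_i\le\frac12$ and where $q_i>\frac12$.

*The total.* At most one $f_i$ is nonzero at each point, so $\sum_iI(f_i)=I(r)$. By Jensen's inequality, $\mathbb EI(r)=o(1)$. Thus (8) gives
$$\sum_i\mathbb EI(q_i)\le\tau\Pi_0+o(1). \tag{10}$$

*The part where $q_i\le\frac12$.* The map $F=\sum_if_iu_i$ takes values in $T$, and $\mathbb EF\to0$. The barycentric coordinates of $P_tF$ are $q_i+P_tr/m$. At each point, apply (9) with $k$ maximizing $q_k$, so that $q_i\le\frac12$ for all $i\ne k$. Subadditivity of $I$, the bound $\mathbb EI(P_tr/m)\le I(\mathbb Er/m)=o(1)$, and (7) give
$$\tau\kappa_m\le\sum_i\mathbb E\big[I(q_i)\mathbf 1_{q_i\le1/2}\big]+o(1). \tag{11}$$

*The part where $q_i>\frac12$.* The functions $\tilde f_i=(2q_i-1)_+$ are Lipschitz, take values in $[0,1]$, and satisfy $\tilde f_i\tilde f_j=0$ for $i\neq j$. Moreover,
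$$q_i-\tilde f_i=\min(q_i,1-q_i)\le2I(q_i).$$
By (10) and $\Pi_0\le2\kappa_m$, this new family is $5\tau\kappa_m$-admissible for small $\eta$. The first inequality in (8) then gives
$$\frac\tau2\,\Pi(5\tau\kappa_m)\le\tau\sum_i\mathbb E\big[|\nabla q_i|\mathbf 1_{q_i>1/2}\big]\le\sum_i\mathbb E\big[I(q_i)\mathbf 1_{q_i>1/2}\big]. \tag{12}$$

Add (11) and (12), compare with (10), and let $\eta\to0$. We obtain
$$\kappa_m+\tfrac12\Pi(5\tau\kappa_m)\le\Pi_0 .$$
Letting $t\to0$ gives $\kappa_m+\frac12\Pi_0\le\Pi_0$. Since $\Pi_0$ is finite, $\Pi_0\ge2\kappa_m$. ∎

### A.7 Proof of Theorem 2

**(i)** Write $\varepsilon=\varepsilon_{\min}$. We may assume that $\kappa_m\varepsilon<1/m$ and $1-\alpha_G\le\kappa_m\varepsilon$. The closed sets $B_i=G^{-1}(M_i)$ are at mutual distance at least $\varepsilon$. Either form of balance gives
$$\gamma(B_i)\ge\tfrac1m-(1-\alpha_G).$$
The functions $f_i=(1-2\operatorname{dist}(\cdot,B_i)/\varepsilon)_+$ are therefore $\kappa_m\varepsilon$-admissible.

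The sets $\{0<f_i<1\}$ are disjoint and avoid $\bigcup_jB_j$, and $|\nabla f_i|\le2/\varepsilon$. Hence
$$\Pi(\kappa_m\varepsilon)\le\sum_i\mathbb E|\nabla f_i|\le\frac2\varepsilon(1-\alpha_G),$$
and Proposition 1 gives the claim.

**(ii)** Since the modes are equidistant, the affine map $\Lambda$ on $\mathbb R^n$ with $\Lambda u_i=M_i$ multiplies distances by $D$. Let $\pi$ be the nearest-point projection of $\mathbb R^d$ onto $T$, and set
$$G^\dagger(z)=\Lambda\,\pi(Lz/D).$$
Then $G^\dagger\in\mathcal G_L$. The barycentric coordinates $w_i$ of $\pi(y)$ minimize $\frac12\sum_iw_i^2-2\sum_iw_i\langle y,u_i\rangle$ over probability vectors. Thus
$$w_i=(2\langle y,u_i\rangle-\lambda)_+,$$
with $\lambda$ chosen so that they sum to one. This is the sparsemax of Martins and Astudillo (2016).

The vertex nearest to $\pi(y)$ is the one with the largest $w_i$, so $G^\dagger$ is associated with $\mathcal A^*$. Also, $\pi(y)=u_i$ exactly when $\langle y,u_i-u_j\rangle\ge\frac12$ for all $j\ne i$. Hence
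$$(G^\dagger)^{-1}(M_i)=A_i^*\setminus\partial^{\varepsilon_{\min}/2}\mathcal A^* .$$
Recall and balance follow by symmetry, and Lemma 2 gives $1-\alpha_{G^\dagger}\le\kappa_m\varepsilon_{\min}$. ∎
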